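# Deciding the type of the mean by Markov's inequality

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kulkarni and Zeitouni proposed a test of whether the mean of i.i.d. observations in [0, 1] lies in a set $A$. Under their structural assumption on $A$, the test a.s. errs only finitely often, at every mean in $A$ and at almost every mean outside it. We give a short self-contained proof for their test, with its original block lengths rounded up to positive integers. An affine change of the sample reduces the second assertion to the estimate that proves the first. The sets $A\subset\{0,1\}$, for which the original lengths all vanish, are handled with longer blocks.

*Keywords:* Hypothesis testing, empirical mean, Markov's inequality.

## 1. Introduction

Let $x_1,x_2,\ldots$ be i.i.d. with an unknown law $\mu$ on $[0,1]$, and let $t$ be their mean. A set $A\subset[0,1]$ is given. As the observations arrive, we guess whether $t\in A$, and we would like all but finitely many guesses to be correct.

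Cover (1973) achieved this for countable $A$, apart from a Lebesgue null set of means outside $A$. Kulkarni and Zeitouni (1991) obtained the same conclusion under the following condition. Throughout, $|\cdot|$ applied to a set is Lebesgue outer measure, and complements are taken in $[0,1]$.

**Assumption.** There are sets $A_m$ increasing to $A$ and positive numbers $\varepsilon(m)\to0$ such that, with $\delta_m=\sqrt{2\varepsilon(m)}$, the sets
$$C_m=\{x\in[0,1]: d(x,A_m)<2\delta_m\}$$
satisfy $|C_m\setminus A_m|<1/m^2$.

Their main theorem concerns a specific test, whose sample sizes are computed from a large deviation rate. Their proof uses Cramér's bound for closed sets, the representation of the rate by relative entropy, and Pinsker's inequality.

Dembo and Peres (1994) later showed that, for laws with a moment of order $p>1$, two sets of means can be distinguished with a.s. finitely many errors exactly when they lie in disjoint $F_\sigma$ sets. Leshem (2026) combines their least-index selection among closed sets with Chebyshev's inequality to reprove Cover's theorem. These arguments construct other tests, and so do not prove the statement about the Kulkarni–Zeitouni test. If one wants only the existence of some test under the Assumption, the closed sets and the selection step can also be dropped (Remark 1).

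In Section 2, we prove the theorem for the original test from one application of Markov's inequality, in the form due to Chernoff (1952), and the Borel–Cantelli lemma. The new step is to shrink, shift and possibly reflect a sample with mean outside $A$, so that its mean falls in $A_m$. Both kinds of error are then bounded directly by the definition of the sample size, with no entropy and no comparison of rates. This also closes a gap in the published treatment of means outside $A$ (Remark 2). Section 3, which is not needed for the theorem, recovers the particular null set used by Kulkarni and Zeitouni.

## 2. The test and a proof of the main theorem

Set $B_m=\{x\in[0,1]: d(x,A_m)<\delta_m\}$. Cut the observations into consecutive blocks of lengths $n_1,n_2,\ldots$, and let $\bar x_m$ be the average of block $m$. When this block is complete, the test answers $A$ if $\bar x_m\in B_m$ and $A^c$ otherwise. The answer stands until the next block is complete.

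The $n_m$ may be any positive integers with $n_m\geqslant\alpha(m)$, where $\alpha(m)$ is the length prescribed by Kulkarni and Zeitouni and recalled in (2.1) below. If $A\subset\{0,1\}$, then every $\alpha(m)$ is zero, and their prescription defines no test. We leave these four sets to Remark 1.

**Theorem 1** (Kulkarni and Zeitouni). *Let $A\not\subset\{0,1\}$ satisfy the Assumption. There is a Lebesgue null set $N$ such that, for every law $\mu$ on $[0,1]$ with mean $t$:*

(a) *if $t\in A$, then a.s. the answer is $A$ from some time on;*

(b) *if $t\in A^c\setminus N$, then a.s. the answer is $A^c$ from some time on.*

We first recall the block lengths and derive the one estimate we need. For a law $\nu$ on $[0,1]$ with mean $\bar\nu$, let
$$\Lambda_\nu(\lambda)=\log\int e^{\lambda x}\,d\nu(x),\qquad I_\nu(y)=\sup_\lambda\,\bigl(\lambda y-\Lambda_\nu(\lambda)\bigr).$$
With $\inf\emptyset=\infty$, put
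$$I_m=\inf\{I_\nu(y):\bar\nu\in A_m,\ y\in B_m^c\},\qquad \alpha(m)=\frac{\log(2m^2)}{I_m}.\tag{2.1}$$
These lengths are finite. Indeed, as in Hoeffding (1963), $\Lambda_\nu''$ is the variance of a law on $[0,1]$, so $\Lambda_\nu(\lambda)\leqslant\lambda\bar\nu+\lambda^2/8$. Taking $\lambda=4(y-\bar\nu)$ gives $I_m\geqslant2\delta_m^2>0$.

Let $\bar z$ be the average of $n_m$ i.i.d. variables with law $\nu$ on $[0,1]$ and mean $a$. For $y\ne a$, say that $\bar z$ *reaches* $y$ if $a<y\leqslant\bar z$ or $\bar z\leqslant y<a$. For every real $\lambda$,
$$P(\bar z\text{ reaches }y)\leqslant E\,e^{n_m\lambda(\bar z-y)}=e^{-n_m(\lambda y-\Lambda_\nu(\lambda))}.\tag{2.2}$$
If $\lambda(y-a)\geqslant0$, this is Markov's inequality. Otherwise the expectation is at least 1, by Jensen's inequality. Optimizing over $\lambda$ and using $n_mI_m\geqslant\log(2m^2)$, we obtain
$$P(\bar z\text{ reaches }y)\leqslant\frac1{2m^2}\qquad\text{whenever } a\in A_m,\ y\in B_m^c.\tag{2.3}$$

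**Proof of Theorem 1.** By the Borel–Cantelli lemma, it suffices to show in each case that block $m$ gives the wrong answer with probability at most $1/m^2$ for all large $m$.

(a) For large $m$, we have $t\in A_m$. If $\bar x_m$ lies in the closed set $B_m^c$, it reaches the nearest point of that set to the left of $t$ or the nearest one to the right. Apply (2.3) to these points, of which there are at most two.

(b) Let
$$E_m=\{s\in A^c: d(s,A_m)<\sqrt m\,\delta_m\},\qquad N=\{0,1\}\cup\limsup_m E_m.$$
From $s\in E_m$, walk in steps of length $\delta_m$ toward a point of $A_m$ at distance less than $\sqrt m\,\delta_m$, stopping as soon as the walk is in $C_m$. This takes fewer than $\sqrt m$ steps. The walk ends outside $A_m$, because $s\notin A_m$ and every step starts at distance at least $2\delta_m$ from $A_m$. Hence $E_m$ is covered by the translates $(C_m\setminus A_m)+j\delta_m$ with integers $|j|<\sqrt m$. Thus $|E_m|\leqslant3m^{-3/2}$, and $N$ is null by the Borel–Cantelli lemma.

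Now let $t\in A^c\setminus N$, so that
$$0<t<1\qquad\text{and}\qquad d(t,A_m)/\delta_m\to\infty.\tag{2.4}$$
Fix $a_0\in A\cap(0,1)$ and $c>0$ with $a_0,t\in[2c,1-2c]$. Take $m$ so large that
$$a_0\in A_m,\qquad 2\delta_m\leqslant c,\qquad d(t,A_m)\geqslant(1+2/c)\,\delta_m.$$
By continuity, some $y$ between $a_0$ and $t$ has $d(y,A_m)=\delta_m$, and therefore lies in $B_m^c$. Choose $a\in A_m$ with $|y-a|<2\delta_m$. Then $a\in[c,1-c]$, so each of the two samples
$$z_i^+=a+c(x_i-t),\qquad z_i^-=a-c(x_i-t)$$
is i.i.d., takes values in $[0,1]$, and has mean $a$.

A wrong answer means that $\bar x_m\in B_m$, which forces $c|\bar x_m-t|>2\delta_m>|y-a|$. One of the two block averages $a\pm c(\bar x_m-t)$ then reaches $y$. By (2.3), this has probability at most $1/m^2$. □

**Remarks.** (1) Kulkarni and Zeitouni note that classical bounds suffice for a slower test. Here is such an argument, valid for every $A$ satisfying the Assumption, including $A\subset\{0,1\}$. Take $n_m\geqslant m^2/\delta_m^2$. By Chebyshev's inequality and the Borel–Cantelli lemma, a.s. $|\bar x_m-t|<\delta_m$ for large $m$. The answer is then correct if $t\in A_m$, or if $t\notin A\cup C_m$. One of these holds for all large $m$, unless $t$ lies in the null set $\limsup_m(C_m\setminus A_m)$.

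(2) The published proof of (b) bounds the relevant rate below by $\varepsilon(m)$ and then refers to (a). With blocks of length $\alpha(m)$, this gives the error bound $2(2m^2)^{-\varepsilon(m)/I_m}$. That bound is not summable, since $I_m\geqslant4\varepsilon(m)$. The published argument therefore needs either longer blocks, such as $\log(2m^2)/\varepsilon(m)$, or a further step.

Replacing $\varepsilon(m)$ by Hoeffding's rate $4\varepsilon(m)$ in the error bound does not suffice either. For example, let $A\subset[0,1/16]$. From $e^u\leqslant1+u+u^2$ for $|u|\leqslant1$, we get $\Lambda_\nu(\lambda)\leqslant\lambda\bar\nu+\lambda^2/16$ for $\bar\nu\in A$ and $|\lambda|\leqslant1$. Hence $I_m\geqslant8\varepsilon(m)$ for large $m$, and the bound is again not summable.

(3) Enlarging the neighbourhoods in a null limsup set is a familiar device in metric number theory, going back to Cassels (1950). The covering in (b) is an elementary version of that idea.

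## 3. The exceptional set

Theorem 1, like the original statement, leaves $N$ unspecified. Kulkarni and Zeitouni work with the set
$$N_0=\Bigl(\limsup_m C_m\Bigr)\setminus A,$$
which is contained in our $N$. A rescaling of the sample recovers this set too, at the price of a Taylor expansion.

**Theorem 2.** *Under the hypotheses of Theorem 1, part* (b) *holds with $N_0$ in place of $N$.*

**Proof.** Let $t\in A^c\setminus N_0$. For large $m$ we have $t\notin C_m$, so a wrong answer requires $|\bar x_m-t|>\delta_m$. This settles the case of a point mass. We may thus assume that $\mu$ has variance $\sigma^2>0$, and so $0<t<1$.

If $t$ is not in the closure of $A$, then (2.4) holds and the proof above applies. Otherwise, after the reflection $x\mapsto1-x$ if necessary, $s_m=\sup(A_m\cap[0,t])$ tends to $t$. For large $m$, the point $y_m=s_m+\delta_m$ lies in $B_m^c$, because $t\notin C_m$. Choose $a_m\in A_m\cap[s_m-\delta_m/m,\,s_m]$. The variable $(a_m/t)x_1$ takes values in $[0,1]$ and has mean $a_m$, so (2.1) gives
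$$I_m\leqslant I_\mu(ty_m/a_m)=I_\mu\bigl(t+(1+o(1))\delta_m\bigr).$$

The function $\Lambda_\mu$ is smooth and convex, with $\Lambda_\mu'(0)=t$ and $\Lambda_\mu''(0)=\sigma^2$. Its Legendre transform therefore satisfies $I_\mu(t+h)\sim h^2/(2\sigma^2)$ as $h\to0$. It follows that $I_\mu(t\pm\delta_m)\geqslant\frac23I_m$ for large $m$. By (2.2), a wrong answer then has probability at most $2(2m^2)^{-2/3}$, and the Borel–Cantelli lemma completes the proof. □
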